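# Elfving's theorem for heteroscedastic regression without Fisher information

Claude

*Autonomous unpublished manuscript*

We consider nonlinear regression models in which location and scale depend on the explanatory variable and on the unknown parameter, and in which the error density may have jumps, zeros or poles. The Fisher information then need not exist, and the known geometric characterizations of $c$-optimal designs do not apply. We determine the exact asymptotic length of the shortest confidence interval for $c^T\theta$ at high confidence levels, as a function of the design. For every index of regularity $\alpha\ge1$, the designs which minimize this length are shown to be the representations of a boundary point of a new Elfving set. This set is a union of convex sets and is in general not convex. For regular models the result reduces to the theorem of Dette and Holland-Letz [*Ann. Statist.* **37** (2009) 4088–4103]. The condition $\alpha\ge1$ is sharp: for every $\alpha<1$ there is a straight line model whose only optimal design is absolutely continuous.

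*Key words and phrases.* $c$-optimal design, Elfving's theorem, heteroscedastic regression, nonregular model, Chernoff information, sequential design.

## 1. Introduction

Regression models with one-sided or bounded errors arise in the analysis of lifetimes, production frontiers and auctions [see Smith (1994) or Chernozhukov and Hong (2004)]. Their parameters can often be estimated faster than at the rate $N^{-1/2}$, and the asymptotic theory is well developed [see Ibragimov and Has'minskii (1981)]. Little is known about how to design such experiments, because the usual optimality criteria are functions of an information matrix.

For regular models the optimal designs for a linear combination $c^T\theta$ have a geometric description. Suppose that an observation at $x\in\mathcal X$ has Fisher information

$$I(x)=\sum_{j=1}^k f_j(x)f_j^T(x). \tag{1.1}$$

Dette and Holland-Letz (2009, Theorem 3.3) proved that a design with points $x_r$ and weights $w_r$ is $c$-optimal exactly when a positive multiple of $c$ has the form $\sum_r w_r\sum_j\varepsilon_{jr}f_j(x_r)$, with $\sum_j\varepsilon_{jr}^2=1$, and lies on the boundary of

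$$\mathcal R_k=\operatorname{conv}\Big\{\sum_{j=1}^k\varepsilon_jf_j(x)\ \Big|\ x\in\mathcal X,\ \sum_{j=1}^k\varepsilon_j^2=1\Big\}. \tag{1.2}$$

The case $k=1$ is the theorem of Elfving (1952), and $k=2$ covers heteroscedastic regression with normal errors. Sagnol (2011) found the same result independently and connected it with second-order cone programming. There are versions for other criteria [Dette (1993), Dette, Heiligers and Studden (1995)] and for correlated observations [Holland-Letz, Dette and Pepelyshev (2011)]. All of them start from an information matrix.

For nonregular models the closest work is that of Lin, Martin and Yang (2019). They proposed to maximize a directional Hellinger information, which bounds the minimax risk from below up to a constant, and they treated an analogue of $E$-optimality in polynomial regression. A bound of this kind does not decide which of two designs is better, since designs typically differ only in the constant. Hayashi (2002a, 2002b) studied large deviation bounds for a single location parameter, and showed that they involve the Rényi divergences of all orders $s\in(0,1)$. His setting has no design variable and no nuisance parameters.

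In this paper we extend the theorem of Dette and Holland-Letz to models without Fisher information. Each ellipsoid in (1.2) is replaced by a family of convex sets $\mathcal E_s(x)$, indexed by the Rényi order, and the Elfving set becomes

$$\mathcal R=\bigcup_{0\le s\le1}\operatorname{conv}\bigcup_{x\in\mathcal X}\mathcal E_s(x). \tag{1.3}$$

No convex hull is taken over $s$.

Section 2 introduces the models and a criterion which gives the length of the shortest confidence interval for $c^T\theta$, including the constant. Section 3 contains an equivalence theorem and the geometric characterization (Theorem 3.2), which is our main result. We also show there that the convex hull of $\mathcal R$ limits what sequential designs can achieve. The examples in Section 4 show that designs based on the Hellinger information may need almost twice as many observations as necessary, that sequential designs can beat all fixed designs when $\mathcal R$ is not convex, and that the characterization fails for $\alpha<1$.

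## 2. $c$-optimal designs for nonregular heteroscedastic models

Let $\mathcal X$ be a compact metric space. An observation at $x\in\mathcal X$ has a density $g_{x,\theta}(y)$, jointly measurable in $(x,y)$, and different observations are independent. Following Chernoff (1953), we work near a nominal value $\theta_0\in\mathbb R^p$, which is interior to the parameter space. The vector $c\in\mathbb R^p$ is nonzero, and $v_+,v_-\ge0$ denote the positive and negative parts of a number $v$.

For $a,b\ge0$ and $s\in[0,1]$ put $\varphi_s(a,b)=sa+(1-s)b-a^sb^{1-s}$, where the last term is read as $0$ if $ab=0$. This function is continuous and concave in $s$, and

$$\varphi_s(a,b)=\varphi_{1-s}(b,a),\qquad 0\le\varphi_s(a,b)\le2\varphi_{1/2}(a,b)=(\sqrt a-\sqrt b)^2. \tag{2.1}$$

For two densities define

$$D_s(g_0,g_1)=\int\varphi_s(g_0,g_1)=1-\int g_0^sg_1^{1-s},\qquad H^2(g_0,g_1)=\int(\sqrt{g_0}-\sqrt{g_1})^2.$$

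We use the following assumptions.

**(A1)** There are an index $\alpha\in(0,2]$ and a continuous function $J:\mathcal X\times[0,1]\times\mathbb R^p\to[0,\infty)$, with $J(x,s,tu)=t^\alpha J(x,s,u)$ for $t\ge0$, such that for each $s\in(0,1)$, uniformly in $x$,

$$D_s(g_{x,\theta},g_{x,\theta'})=J(x,s,\theta'-\theta)+o(|\theta'-\theta|^\alpha)\qquad(\theta,\theta'\to\theta_0).$$

**(A2)** For each $u\ne0$ there is an $x$ with $J(x,\frac12,u)>0$.

**(A3)** The functions $u\mapsto J(x,s,u)$ are convex.

Under (A1) the function $J$ is concave in $s$, and

$$J(x,s,-u)=J(x,1-s,u),\qquad 2\min(s,1-s)J(x,\tfrac12,u)\le J(x,s,u)\le2J(x,\tfrac12,u). \tag{2.2}$$

Uniformly bounded concave functions on $[0,1]$ are uniformly Lipschitz on $[\eta,1-\eta]$ for each $\eta>0$. The expansion in (A1) is therefore uniform in $s$ on such intervals. The three assumptions together force $\alpha\ge1$.

Our main example is the heteroscedastic regression model

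$$Y=\mu(x,\theta)+\sigma(x,\theta)\,\epsilon, \tag{2.3}$$

where $\epsilon$ has a known density $q$, and where $\mu$, $\sigma>0$ and their gradients with respect to $\theta$ are continuous in $(x,\theta)$. For normal errors $D_s$ is a Gaussian integral, and a Taylor expansion gives (A1) with

$$\alpha=2,\qquad J(x,s,u)=\tfrac12s(1-s)\,u^TI(x)u. \tag{2.4}$$

Here $I(x)$ is the matrix (1.1) with $k=2$, $f_1=\nabla\mu/\sigma$ and $f_2=\sqrt2\,\nabla\sigma/\sigma$ at $\theta_0$. For nonregular errors we impose the following condition on $\psi=\sqrt q$.

**(Q)** There are $\alpha\in(0,2)$ and distinct points $z_1,\dots,z_k$ such that $\psi$ is locally absolutely continuous off these points, and $(1+z^2)\psi'(z)^2$ is integrable outside every neighbourhood of them. As $v\to0$,

$$\psi'(z_j+v)=O(|v|^{(\alpha-3)/2}),\qquad q(z_j+v)=q_j(v)+o(|v|^{\alpha-1}),$$

where $q_j(v)=a_jv^{\alpha-1}$ for $v>0$ and $q_j(v)=b_j|v|^{\alpha-1}$ for $v<0$, with $a_j,b_j\ge0$.

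The exponential and uniform densities satisfy (Q) with $\alpha=1$. The condition also holds for gamma and Weibull densities with shape $\alpha<2$, and for beta densities whose smaller parameter is $\alpha<2$. Define

$$f_j(x)=\frac{\nabla\mu(x,\theta_0)+z_j\nabla\sigma(x,\theta_0)}{\sigma(x,\theta_0)},\qquad \kappa_j(s)=\int_{\mathbb R}\varphi_s\big(q_j(v),q_j(v-1)\big)\,dv. \tag{2.5}$$

By (2.1) the integrand has a locally integrable majorant which is $O(|v|^{\alpha-3})$ at infinity, so $\kappa_j$ is finite and continuous on $[0,1]$. For a scalar location parameter, expansions like the next one are due to Hayashi (2002b).

**Proposition 2.1.** *Under (Q), the model (2.3) satisfies (A1) with*

$$J(x,s,u)=\sum_{j=1}^k\big\{\kappa_j(s)(f_j^T(x)u)_+^\alpha+\kappa_j(1-s)(f_j^T(x)u)_-^\alpha\big\}. \tag{2.6}$$

*In particular, (A3) holds if $\alpha\ge1$, and (A2) holds if the vectors $f_j(x)$ with $\kappa_j(\frac12)>0$ span $\mathbb R^p$.*

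*Proof.* For $\tau=(\tau_1,\tau_2)$ let $q_\tau(z)=(1+\tau_2)^{-1}q((z-\tau_1)/(1+\tau_2))$. Fix $s\in(0,1)$. We claim that, as $t=|\tau|\to0$,

$$D_s(q,q_\tau)=\sum_j\int\varphi_s\big(q_j(v),q_j(v-\tau_1-z_j\tau_2)\big)\,dv+o(t^\alpha). \tag{2.7}$$

By scaling and (2.1), the $j$th integral equals $\kappa_j(s)(\tau_1+z_j\tau_2)_+^\alpha+\kappa_j(1-s)(\tau_1+z_j\tau_2)_-^\alpha$. It suffices to prove (2.7) along sequences for which $\tau/t$ has a limit $\bar\tau$.

Fix $M\ge2\max_j(1+|z_j|)$. In the window $|z-z_j|\le Mt$ substitute $z=z_j+tv$. By (Q),

$$t^{1-\alpha}q(z_j+tv)\to q_j(v),\qquad t^{1-\alpha}q_\tau(z_j+tv)\to q_j(v-\bar\tau_1-z_j\bar\tau_2)$$

in $L^1[-M,M]$. The inequality $|a^s-b^s|\le|a-b|^s$ and Hölder's inequality show that $\int\varphi_s$ is continuous under such convergence. Hence the contribution of the window to $t^{-\alpha}D_s(q,q_\tau)$ tends to

$$\int_{-M}^M\varphi_s\big(q_j(v),q_j(v-\bar\tau_1-z_j\bar\tau_2)\big)\,dv.$$

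Now let $z$ lie outside all windows, with $t\le1/2$ and $0\le\lambda\le1$. The point $y=(z-\lambda\tau_1)/(1+\lambda\tau_2)$ is at distance at least $Mt/4$ from every $z_j$, and

$$\big|\partial_\lambda\sqrt{q_{\lambda\tau}(z)}\big|\le Kt\{\psi(y)+(1+|y|)|\psi'(y)|\}.$$

By (2.1), the Cauchy–Schwarz inequality in $\lambda$ and (Q), these $z$ contribute at most $K't^2\{1+(Mt)^{\alpha-2}\}$ to $D_s(q,q_\tau)$, where $K'$ does not depend on $M$ or $t$. Dividing by $t^\alpha$, and letting first $t\to0$ and then $M\to\infty$, proves (2.7).

Finally, $D_s(g_{x,\theta},g_{x,\theta'})=D_s(q,q_\tau)$ for

$$\tau_1=\frac{\mu(x,\theta')-\mu(x,\theta)}{\sigma(x,\theta)},\qquad \tau_2=\frac{\sigma(x,\theta')}{\sigma(x,\theta)}-1.$$

Uniformly in $x$ we have $|\tau|=O(|\theta'-\theta|)$ and $\tau_1+z_j\tau_2=f_j^T(x)(\theta'-\theta)+o(|\theta'-\theta|)$. This gives (2.6), from which the other assertions are immediate. □

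A design is a probability measure $\xi$ on $\mathcal X$. An exact design $\xi_N$ is the empirical measure of $N$ points. We put

$$J(\xi,s,u)=\int J(x,s,u)\,d\xi(x),\qquad C(\xi,u)=\max_{0\le s\le1}J(\xi,s,u),\qquad \Phi(\xi)=\inf_{c^Tu=1}C(\xi,u). \tag{2.8}$$

The function $C(\xi,u)$ is a local form of the information of Chernoff (1952), and it is even in $u$ by (2.2). We call a design *locally $c$-optimal* if it maximizes $\Phi$.

In the case (2.4) this is the usual definition. Indeed, with $M(\xi)=\int I\,d\xi$ we have

$$\Phi(\xi)=\{8\,c^TM^-(\xi)c\}^{-1} \tag{2.9}$$

if $c\in\operatorname{Range}(M(\xi))$, and $\Phi(\xi)=0$ otherwise.

A maximizer always exists, because $\Phi$ is upper semicontinuous for weak convergence. We call $\xi$ *nonsingular* if $C(\xi,u)>0$ for all $u\neq0$. By (A2) and compactness of the unit sphere, nonsingular designs exist, so $\max\Phi>0$.

To justify the criterion, fix error probabilities $\delta_N=e^{-L_N}$ with $L_N\to\infty$ and $L_N/N\to0$. Set

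$$t_N=(L_N/N)^{1/\alpha},\qquad \Theta_N=\theta_0+[-r_N,r_N]^p,$$

where $r_N$ is any sequence with $r_N\to0$ and $r_N/t_N\to\infty$. For an exact design let $\ell_N(\xi_N)$ be the infimum of all $\ell$ for which some statistic $T$ satisfies

$$P_\theta\big(c^T\theta\in[T,T+\ell]\big)\ge1-\delta_N\qquad\text{for all }\theta\in\Theta_N. \tag{2.10}$$

This is the moderate deviation regime, studied for regular models by Ermakov (2012), among others. For nonregular models our optimality statements refer to this regime. We make no claim about a fixed confidence level or the mean squared error.

**Theorem 2.2.** *Assume (A1) and (A2), and let $\xi$ be a design.*

(a) *If exact designs $\xi_N$ converge weakly to $\xi$, then $\liminf\ell_N(\xi_N)/t_N\ge\Phi(\xi)^{-1/\alpha}$.*

(b) *We have $\ell_N(\xi_N)/t_N\to\Phi(\xi)^{-1/\alpha}$ for every such sequence if $\xi$ is nonsingular, and for some such sequence if $\xi$ is singular.*

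(c) *The infimum of $\ell_N(\xi_N)/t_N$ over all exact designs of size $N$ converges to $(\max\Phi)^{-1/\alpha}$.*

*Proof.* The lower bound uses Chernoff's exponential tilting. The upper bound combines the truncated likelihood ratios of Huber (1965) with the construction of estimators from tests due to Le Cam (1973) and Birgé (1983). Fix $\eta\in(0,\frac14)$ and write $S=[\eta,1-\eta]$.

(a) Suppose that $\ell_N(\xi_N)<bt_N$ along a subsequence. Take $u$ with $c^Tu=1$ and put $\theta_1=\theta_0+bt_Nu$, which lies in $\Theta_N$ for large $N$. Let $G_0,G_1$ be the joint densities of the sample under $\theta_0,\theta_1$. An interval shorter than $bt_N$ cannot contain both $c^T\theta_0$ and $c^T\theta_1$. Therefore

$$\int\min(G_0,G_1)\le2\delta_N. \tag{2.11}$$

For fixed $x$ write $g_i=g_{x,\theta_i}$ and $\lambda_x(s)=-\log\int g_0^sg_1^{1-s}$. This function is nonnegative, concave and differentiable on $(0,1)$. By (A1),

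$$\lambda_x(s)=b^\alpha\frac{L_N}N\{J(x,s,u)+o(1)\}$$

uniformly on $\mathcal X\times S$. Under the density $\pi_{x,s}=e^{\lambda_x(s)}g_0^sg_1^{1-s}$, the variables $\log(\pi_{x,s}/g_0)$ and $\log(\pi_{x,s}/g_1)$ have means

$$\lambda_x(s)+(1-s)\lambda_x'(s)\qquad\text{and}\qquad\lambda_x(s)-s\lambda_x'(s).$$

Their variances are $O(L_N/N)$ uniformly on $\mathcal X\times S$, because

$$g_0^sg_1^{1-s}\log^2(g_0/g_1)\le K_\eta(\sqrt{g_0}-\sqrt{g_1})^2\qquad(s\in S).$$

If a nonnegative, concave, differentiable function $\lambda$ on $(0,1)$ attains its maximum over $S$ at $s$, then

$$\max\{\lambda(s)+(1-s)\lambda'(s),\ \lambda(s)-s\lambda'(s)\}\le\frac{\lambda(s)}{1-\eta}. \tag{2.12}$$

This is clear if $\lambda'(s)=0$. If $\lambda'(s)<0$, then $s=\eta$. The tangent at $\eta$ is nonnegative at $1$, so $-\lambda'(\eta)\le\lambda(\eta)/(1-\eta)$, and (2.12) follows. The case $\lambda'(s)>0$ is symmetric.

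Apply (2.12) to $\lambda=\sum_{i=1}^N\lambda_{x_i}$, and let $\Pi$ be the product of the corresponding densities $\pi_{x_i,s}$. By (2.11) and Jensen's inequality,

$$L_N-\log2\le E_\Pi\max_{i=0,1}\log\frac{\Pi}{G_i}\le\frac{b^\alpha L_N\{C(\xi,u)+o(1)\}}{1-\eta}+O(\sqrt{L_N}). \tag{2.13}$$

In the second step the expected maximum is bounded by the larger mean plus the two standard deviations. Hence $b^\alpha C(\xi,u)\ge1-\eta$. As $\eta$ and $u$ were arbitrary, $b^\alpha\Phi(\xi)\ge1$, which proves (a).

(b) We begin with an inequality for three densities $g_0,g_1,g$. Let $Z$ be $\log(g_1/g_0)$ truncated to $[-B,B]$, with $Z=0$ where $g_0=g_1=0$. For $s\in S$,

$$\int e^{(1-s)Z}g\le1-D_s(g_0,g_1)+\omega_BH^2(g_0,g_1)+K_B\{H(g,g_0)H(g_0,g_1)+H^2(g,g_0)\}, \tag{2.14}$$

where $\omega_B=e^{-\eta B}(1-e^{-B/2})^{-2}$ and $K_B$ depends only on $B$.

To see this, note that $e^{(1-s)Z}g_0$ is at most $g_0^sg_1^{1-s}$ where $g_1\ge e^{-B}g_0$, and at most $\omega_B(\sqrt{g_0}-\sqrt{g_1})^2$ elsewhere. This proves (2.14) for $g=g_0$. The remaining term is $\int(e^{(1-s)Z}-1)(g-g_0)$, and

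$$g-g_0=2\sqrt{g_0}(\sqrt g-\sqrt{g_0})+(\sqrt g-\sqrt{g_0})^2.$$

The factor $e^{(1-s)Z}-1$ is a bounded Lipschitz function of $\sqrt{g_1/g_0}$ which vanishes at $1$. Thus $\sqrt{g_0}\,|e^{(1-s)Z}-1|\le K_B'|\sqrt{g_1}-\sqrt{g_0}|$, and the Cauchy–Schwarz inequality gives (2.14).

Now let $\xi$ be nonsingular, so that $C(\xi,v)\ge K^{-1}|v|^\alpha$ for some $K$. Choose $b$ with

$$a:=(1-2\eta)b^\alpha\Phi(\xi)>1.$$

For $\rho>0$ consider the finite grid $\Theta_N\cap(\theta_0+\rho t_N\mathbb Z^p)$. Say that a grid point $\theta'$ *beats* a grid point $\theta$ if the sum of the $N$ truncated values of $\log(g_{x_i,\theta'}/g_{x_i,\theta})(Y_i)$ is nonnegative. Of any two points, at least one beats the other.

We *retain* $\theta$ if it is not beaten by any $\theta'$ with $|c^T(\theta'-\theta)|>bt_N$. The values $c^T\theta$ of the retained points then differ by at most $bt_N$. Let $T$ be their minimum less $|c|\sqrt p\,\rho t_N$, with $T=0$ if no point is retained, and let

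$$\ell=(b+2|c|\sqrt p\,\rho)t_N.$$

Let $\vartheta\in\Theta_N$ be the true parameter, and take a grid point $\theta$ with $|\theta-\vartheta|\le\sqrt p\,\rho t_N$. If $\theta$ is retained, then $c^T\vartheta\in[T,T+\ell]$. Consider a grid point $\theta'=\theta+t_Nv$ with $|c^Tv|>b$, and apply (2.14) with

$$(g_0,g_1,g)=(g_{x,\theta},\,g_{x,\theta'},\,g_{x,\vartheta}).$$

By (A1), for large $N$ we have $H^2(g_0,g_1)\le K't_N^\alpha|v|^\alpha$ and $H^2(g,g_0)\le K't_N^\alpha\rho^\alpha$. Moreover $|v|>b/|c|$. Hence, for $B$ large and then all sufficiently small $\rho$, the terms involving $H$ in (2.14) sum to at most $\frac\eta2t_N^\alpha C(\xi,v)$.

By concavity and nonnegativity there is an $s\in S$ with $J(\xi,s,v)\ge(1-\eta)C(\xi,v)$. Also $J(\xi_N,s,v)\to J(\xi,s,v)$ uniformly for $s\in[0,1]$ and $|v|=1$. Since $r_N\to0$, assumption (A1) yields

$$\int D_s(g_{x,\theta},g_{x,\theta'})\,d\xi_N(x)\ge(1-\tfrac32\eta)\,t_N^\alpha C(\xi,v)$$

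for large $N$, uniformly in $\theta$ and $\theta'$. Markov's inequality and $1+y\le e^y$ now give

$$P_\vartheta(\theta'\text{ beats }\theta)\le\exp\{-(1-2\eta)L_NC(\xi,v)\}.$$

Here $(1-2\eta)C(\xi,v)\ge a$, because $C(\xi,v)\ge|c^Tv|^\alpha\Phi(\xi)$. So the probability that $\theta$ is not retained is at most

$$e^{-a(L_N-1)}\sum_{v\in\rho\mathbb Z^p}e^{-(1-2\eta)C(\xi,v)}=o(\delta_N),$$

uniformly in $\vartheta$. Thus $\limsup\ell_N(\xi_N)/t_N\le b+2|c|\sqrt p\,\rho$. Letting $\rho\to0$, $a\to1$ and $\eta\to0$, and using (a), proves the assertion for nonsingular designs.

For singular $\xi$ take a nonsingular $\xi^0$ and put $\xi^j=(1-1/j)\xi+\xi^0/j$. These designs are nonsingular, converge to $\xi$, and satisfy $\Phi(\xi^j)\ge(1-1/j)\Phi(\xi)$. Each is a weak limit of exact designs. A diagonal sequence has the required property.

(c) This follows from (a), from (b) applied to a maximizer of $\Phi$, and from the weak compactness of the set of designs. □

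The number of observations needed for a given length and level is thus asymptotically proportional to $1/\Phi(\xi)$.

## 3. Elfving's theorem for nonregular models

Throughout this section we assume (A1)–(A3). We start with an equivalence theorem.

**Theorem 3.1.** *A design $\xi_c$ is locally $c$-optimal if and only if for every $s\in(0,1)$ there is a vector $u_s$ with $c^Tu_s=1$ and*

$$J(x,s,u_s)\le\Phi(\xi_c)\qquad\text{for all }x\in\mathcal X. \tag{3.1}$$

*Proof.* We use the minimax theorem of Sion (1958) in the following form. If a real function is concave and continuous in a variable from a compact convex set, and convex and continuous in a variable from a convex set, then the maximum over the first and the infimum over the second may be interchanged. Two applications give

$$\Phi(\xi)=\max_{0\le s\le1}\ \inf_{c^Tu=1}J(\xi,s,u) \tag{3.2}$$

and

$$\max_\xi\inf_{c^Tu=1}J(\xi,s,u)=\inf_{c^Tu=1}\max_xJ(x,s,u)=:V(s).$$

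Concavity and nonnegativity imply

$$J\big(x,(1-\tau)s+\tau/2,u\big)\ge(1-\tau)J(x,s,u),\qquad0<\tau<1. \tag{3.3}$$

Consequently,

$$\max_\xi\Phi(\xi)=\sup_{0\le s\le1}V(s)=\sup_{0<s<1}V(s). \tag{3.4}$$

For $0<s<1$, (A2) and (2.2) show that $\max_xJ(x,s,u)\to\infty$ as $|u|\to\infty$. The infimum defining $V(s)$ is therefore attained, and the theorem follows from (3.4). □

The function $u\mapsto J(x,s,u)^{1/\alpha}$ is nonnegative and positively homogeneous, and it has convex sublevel sets. Hence it is sublinear, and it is the support function of the compact convex set

$$\mathcal E_s(x)=\{e\in\mathbb R^p\mid e^Tu\le J(x,s,u)^{1/\alpha}\text{ for all }u\in\mathbb R^p\},$$

which contains the origin. We define

$$\mathcal R(s)=\operatorname{conv}\bigcup_{x\in\mathcal X}\mathcal E_s(x),\qquad \mathcal R=\bigcup_{0\le s\le1}\mathcal R(s). \tag{3.5}$$

These sets are compact, by the continuity of $J$ and Carathéodory's theorem. Since $\mathcal R(1-s)=-\mathcal R(s)$, the *Elfving set* $\mathcal R$ is symmetric.

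For $0<s<1$ the origin is interior to $\mathcal R(s)$, by (A2) and (2.2). Together with (3.3), this shows that $\lambda e$ is interior to $\mathcal R$ whenever $e\in\mathcal R$ and $0\le\lambda<1$. Thus, even if $\mathcal R$ is not convex, the ray through $c$ meets $\partial\mathcal R$ in exactly one point $\gamma_cc$, where

$$\gamma_c=\max\{\gamma\ge0\mid\gamma c\in\mathcal R\}>0.$$

**Theorem 3.2.** *A design $\xi_c=\{x_r,w_r\}_{r=1}^m$ with positive weights is locally $c$-optimal if and only if there are $\gamma>0$, a number $s\in[0,1]$ and points $e_r\in\mathcal E_s(x_r)$, $r=1,\dots,m$, such that*

$$\gamma c=\sum_{r=1}^mw_re_r\in\partial\mathcal R. \tag{3.6}$$

*In this case $\Phi(\xi_c)=\gamma^\alpha$, and the shortest length in (2.10), over all exact designs and all statistics, is*

$$\frac{1+o(1)}\gamma\Big(\frac{\log(1/\delta_N)}N\Big)^{1/\alpha}. \tag{3.7}$$

*There is always a locally $c$-optimal design with at most $p$ support points.*

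*Proof.* If a compact convex set $\mathcal K$ contains the origin and has support function $h$, then

$$\max\{\gamma\ge0\mid\gamma c\in\mathcal K\}=\inf_{c^Tu=1}h(u), \tag{3.8}$$

since the inequalities $\gamma c^Tu\le h(u)$ are automatic when $c^Tu\le0$. The support function of $\mathcal R(s)$ is $\max_xJ(x,s,\cdot)^{1/\alpha}$. Therefore (3.4) gives

$$\max\Phi=\gamma_c^\alpha, \tag{3.9}$$

and Theorem 2.2(c) gives (3.7) with $\gamma=\gamma_c$.

Suppose that (3.6) holds. Then $\gamma=\gamma_c$. Write $h_r=J(x_r,s,\cdot)^{1/\alpha}$. For $c^Tu=1$, Jensen's inequality yields

$$\gamma=\sum_rw_re_r^Tu\le\sum_rw_rh_r(u)\le J(\xi_c,s,u)^{1/\alpha}. \tag{3.10}$$

Hence $\Phi(\xi_c)\ge\gamma_c^\alpha$, and $\xi_c$ is optimal by (3.9).

Conversely, let $\xi_c$ be optimal. Choose $s$ attaining the maximum in (3.2), and define $h_r$ as before. The function

$$F(u_1,\dots,u_m)=\Big(\sum_rw_rh_r(u_r)^\alpha\Big)^{1/\alpha}$$

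is sublinear on $(\mathbb R^p)^m$. By (3.9) and the choice of $s$, we have $\gamma_cc^Tu\le F(u,\dots,u)$ for all $u$. The Hahn–Banach theorem extends this linear functional from the diagonal to the whole space. We obtain vectors $e_1,\dots,e_m$ with

$$\sum_rw_re_r=\gamma_cc,\qquad\sum_rw_re_r^Tu_r\le F(u_1,\dots,u_m)\quad\text{for all }u_1,\dots,u_m. \tag{3.11}$$

It remains to show that $e_r\in\mathcal E_s(x_r)$. Put

$$\lambda_r=\sup\{e_r^Tu\mid h_r(u)\le1\}.$$

This number is nonnegative, and it is finite by (3.11). By homogeneity $e_r^Tu\le\lambda_rh_r(u)$ for all $u$, including those with $h_r(u)=0$. Thus $e_r\in\lambda_r\mathcal E_s(x_r)$, and

$$\gamma_cc\in\Big(\sum_rw_r\lambda_r\Big)\mathcal R(s).$$

The maximality of $\gamma_c$ implies $\sum_rw_r\lambda_r\ge1$. On the other hand, taking suprema in (3.11) over the sets $\{h_r(u_r)\le b_r\}$ gives

$$\sum_rw_r\lambda_rb_r\le\Big(\sum_rw_rb_r^\alpha\Big)^{1/\alpha}\qquad\text{for all }b_1,\dots,b_m>0.$$

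So equality holds at $b=(1,\dots,1)$, and the two sides have the same gradient there. This means $w_r\lambda_r=w_r$, that is, $\lambda_r=1$ for every $r$. We have proved (3.6).

Finally, $\gamma_cc$ belongs to some $\mathcal R(s)$ and is a boundary point of that set. By Carathéodory's theorem, applied in a supporting hyperplane, it is a convex combination of at most $p$ points of $\bigcup_x\mathcal E_s(x)$. Points belonging to the same $x$ can be merged by convexity. The resulting design satisfies (3.6). □

For the heteroscedastic regression model the characterization is explicit.

**Corollary 3.3.** *Consider the model (2.3) under (Q) and (A2), with $1\le\alpha<2$. Let $\beta=\alpha/(\alpha-1)\in(2,\infty]$, and for $\varepsilon\in\mathbb R^k$ put*

$$e_s(x,\varepsilon)=\sum_{j=1}^k\big\{\kappa_j(s)^{1/\alpha}(\varepsilon_j)_+-\kappa_j(1-s)^{1/\alpha}(\varepsilon_j)_-\big\}\,\frac{\nabla\mu(x,\theta_0)+z_j\nabla\sigma(x,\theta_0)}{\sigma(x,\theta_0)}.$$

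*Then $\mathcal E_s(x)=\{e_s(x,\varepsilon)\mid\|\varepsilon\|_\beta\le1\}$. A design $\{x_r,w_r\}_{r=1}^m$ is locally $c$-optimal if and only if*

$$\gamma c=\sum_{r=1}^mw_r\,e_s(x_r,\varepsilon^{(r)})\in\partial\mathcal R$$

*for some $\gamma>0$, some $s\in[0,1]$ and some vectors $\varepsilon^{(r)}$ with $\|\varepsilon^{(r)}\|_\beta=1$.*

*Proof.* Let $I_j$ be the segment from $-\kappa_j(1-s)^{1/\alpha}f_j(x)$ to $\kappa_j(s)^{1/\alpha}f_j(x)$. The set $\{e_s(x,\varepsilon)\mid\|\varepsilon\|_\beta\le1\}$ is the union of the Minkowski sums $\sum_jb_jI_j$ over all $b\ge0$ with $\|b\|_\beta\le1$. This is a sum in the sense of Firey (1962), and it is compact and convex. By Hölder's inequality its support function is the $\ell^\alpha$-norm of the support functions of the segments, which equals $J(x,s,\cdot)^{1/\alpha}$ by (2.6).

Theorem 3.2 now gives the assertion with $\|\varepsilon^{(r)}\|_\beta\le1$. In any such representation $\gamma_cc\in(\sum_rw_r\|\varepsilon^{(r)}\|_\beta)\mathcal R(s)$, so the maximality of $\gamma_c$ forces all these norms to equal $1$. □

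**Remark 3.4.** The proof of the equivalence in Theorem 3.2 uses only properties of the function $J$. It therefore applies to (2.4) for any matrix (1.1) with continuous $f_j$ whose values span $\mathbb R^p$. In this case

$$\mathcal E_s(x)=\sqrt{s(1-s)/2}\,\Big\{\sum_j\varepsilon_jf_j(x)\ \Big|\ \|\varepsilon\|_2\le1\Big\},\qquad \mathcal R=\mathcal R(\tfrac12)=8^{-1/2}\mathcal R_k.$$

As in the last proof, a boundary representation must have $s=\frac12$ and unit vectors $\varepsilon^{(r)}$. In view of (2.9), we recover Theorem 3.3 of Dette and Holland-Letz (2009) and Theorem 3.1 of Sagnol (2011).

A second simplification occurs in Corollary 3.3 if $q$ is symmetric and $\sigma$ does not depend on $\theta$. All $f_j$ then equal $f=\nabla\mu/\sigma$, and $\sum_j\kappa_j$ is symmetric about $\frac12$ by (2.7). So $\mathcal R$ is a multiple of $\operatorname{conv}\{\pm f(x)\}$, and Elfving's original designs remain optimal for every $\alpha\ge1$.

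**Remark 3.5.** For the parameter $c^T\theta$, the Hellinger information of Lin, Martin and Yang (2019) is $2\inf_{c^Tu=1}J(\xi,\frac12,u)$. Applying the equivalence in Theorem 3.2 to the function $(x,s,u)\mapsto J(x,\frac12,u)$ shows that its finitely supported maximizers are the representations of the point where the ray through $c$ leaves $\mathcal R(\frac12)$. By (2.2),

$$\mathcal R(\tfrac12)\subset\mathcal R\subset\operatorname{conv}\mathcal R\subset2^{1/\alpha}\mathcal R(\tfrac12). \tag{3.12}$$

Such a Hellinger design therefore has $\Phi(\xi)\ge\frac12\max\Phi$. Section 4.1 shows that the constant $\frac12$ cannot be improved.

The convex hull of $\mathcal R$ also has a statistical meaning. In a *sequential design* with $N$ observations, each $x_i$ is chosen, possibly at random, on the basis of the earlier observations. We define $\ell_N$ by (2.10) as before. The next proof adapts a known argument for testing two simple hypotheses [see Hayashi (2009) and Nitinawarat, Atia and Veeravalli (2013)].

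**Proposition 3.6.** *Let $\bar\gamma_c=\max\{\gamma\mid\gamma c\in\operatorname{conv}\mathcal R\}$. Every sequence of sequential designs satisfies $\liminf\ell_N/t_N\ge1/\bar\gamma_c$. In particular, if $\mathcal R$ is convex, as in both cases of Remark 3.4, no sequential design improves on (3.7).*

*Proof.* We use the notation of the proof of Theorem 2.2(a). Let $s(x)$ be the smallest maximizer of $\lambda_x$ on $S$. It is measurable, since $\lambda_x(s)$ is measurable in $x$ and continuous in $s$. Let $\Pi$ be the law of the sequential experiment in which a response at $x$ has density $\pi_{x,s(x)}$.

The rule for choosing the design points cancels from the likelihood ratios $\Pi/G_0$ and $\Pi/G_1$. Under $\Pi$, the logarithm of each ratio is a sum of $N$ conditional means and a martingale with variance $O(L_N)$. By (2.12), each conditional mean is at most $\sup_{x}\lambda_x(s(x))/(1-\eta)$. Thus (2.13) holds with $C(\xi,u)$ replaced by $\max_{x,s}J(x,s,u)$. This is the $\alpha$th power of the support function of $\operatorname{conv}\mathcal R$, and (3.8) completes the proof. □

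## 4. Examples

We first compute optimal designs for one-sided errors. The other two examples show that convexity in Proposition 3.6 and the condition $\alpha\ge1$ in Corollary 3.3 cannot be dropped.

### 4.1. Regression with exponential errors

Let $q(z)=e^{-z}$ for $z>0$. Then $\alpha=k=1$, $z_1=0$ and $\kappa_1(s)=s$. With $f=\nabla\mu/\sigma$, the set $\mathcal E_s(x)$ is the segment from $-(1-s)f(x)$ to $sf(x)$.

For a representation $c=\sum_ra_rf(x_r)$ write $A_\pm=\sum_r(a_r)_\pm$. The point $\gamma c$ lies in $\mathcal R(s)$ exactly when some representation satisfies $\gamma\{A_+/s+A_-/(1-s)\}\le1$, where $0/0=0$. Minimizing over $s$, we obtain from Theorem 3.2

$$\frac1{\gamma_c}=\min\big(\sqrt{A_+}+\sqrt{A_-}\big)^2,\qquad w_r=\frac{|a_r|}{\sqrt{A_\pm}\,(\sqrt{A_+}+\sqrt{A_-})}. \tag{4.1}$$

The minimum is over all representations, the weights belong to a minimizing one, and the sign in $A_\pm$ is that of $a_r$. By contrast, the classical construction minimizes $A_++A_-$ and takes $w_r\propto|a_r|$. By Remark 3.5 it yields the Hellinger design.

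*Extrapolation of a straight line.* Let $f(x)=(1,x)^T$ on $[-1,1]$ and $c=(1,z)^T$ with $z>1$. In coordinates $y_1,y_2$ with respect to the basis $f(1),f(-1)$, the boundary of $\mathcal R$ consists of the pieces

$$|y_1|+|y_2|=1\quad(y_1y_2\ge0),\qquad \sqrt{|y_1|}+\sqrt{|y_2|}=1\quad(y_1y_2\le0).$$

So $\mathcal R$ is not convex.

Every representation of $c$ has $A_+-A_-=1$ and $A_++A_-\ge z$, with equality for the one using $\pm1$. By (4.1), the optimal weights at $\pm1$ are proportional to $\sqrt{z\pm1}$, and

$$1/\gamma_c=z+\sqrt{z^2-1}.$$

The Hellinger design has weights proportional to $z\pm1$. For this design (3.2) gives $\Phi=\max_s\min(s,1-s)/z=1/(2z)$. Its efficiency $(z+\sqrt{z^2-1})/(2z)$ tends to $\frac12$ as $z\downarrow1$.

*A heteroscedastic elimination model.* Let $\mu(x,\theta)=\theta_1e^{-\theta_2x}$ with $\theta_1,\theta_2>0$, and let $\sigma=\mu^\nu$ for a known $\nu\in[0,1)$. The parameter of interest is the elimination rate $\theta_2$. Put $y=(1-\nu)\theta_2x$, and suppose that $y$ ranges over $[0,y_{\max}]$ with $y_{\max}\ge2$. After rescaling the coordinates and $c$, we may take $f=e^{-y}(1,-y)^T$ and $c=(0,1)^T$.

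The representation of $c$ by the points $0$ and $y$ has $A_+=1/y$ and $A_-=e^y/y$. Let $y^*\approx1.478$ solve $(y-1)e^{y/2}=1$. The weights in (4.1) give, on the $y$ scale, the design

$$\xi_c=\begin{pmatrix}0&y^*\\1-1/y^*&1/y^*\end{pmatrix}\approx\begin{pmatrix}0&1.478\\0.323&0.677\end{pmatrix},$$

and the inequality (3.10) shows that $\Phi(\xi_c)\ge(y^*-1)^2/y^*$.

To verify optimality, let $s\in(0,1)$, choose $b>0$ with $sb=(1-s)e^{-b-1}$, and put $u_s=(b,1)^T$. Then $f^Tu_s=e^{-y}(b-y)$ lies in $[-e^{-b-1},b]$, so

$$J(x,s,u_s)\le sb=(b^{-1}+e^{b+1})^{-1}.$$

The right-hand side is largest for $b=y^*-1$, where it equals $(y^*-1)^2/y^*$. Hence $\xi_c$ is optimal by Theorem 3.1.

The same calculation with $s=\frac12$ gives the Hellinger design, which has points $0$ and $1.278$ and weights $0.218$ and $0.782$. Here the two designs differ in their support as well as in their weights.

### 4.2. A gain from sequential design

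Nitinawarat, Atia and Veeravalli (2013) showed that sequential choice of experiments can improve the error exponent in tests of several hypotheses. The same effect occurs for $c^T\theta$ in a linear model, although the optimal fixed design does not depend on $\theta$.

Let $\mathcal X=\{1,2\}$, $Y=\theta_x+\epsilon$ and $c=(1,-1)^T$, with $q(z)=2e^{-z}$ on $(0,\log2)$. Then $\alpha=1$, $\kappa_1(s)=2s$ and $\kappa_2(s)=1-s$. The set $\mathcal R(s)$ is the quadrilateral with vertices at $1+s$ and $-(2-s)$ on each axis. Hence

$$\frac1{\gamma_c}=\min_{0\le s\le1}\Big(\frac1{1+s}+\frac1{2-s}\Big)=\frac43.$$

We show that two stages attain the constant $5/4$.

Let $N=5n$, discarding at most four observations, and first take $2n$ observations in each group. In group $x$ let $U_x$ be the smallest error, and let $V_x$ be $\log2$ minus the largest error. The sum $U_x+V_x$ is observable from the sample range. Take the remaining $n$ observations in a group for which this sum is larger, and let $W$ be the smallest of their errors.

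Suppose that group 1 is chosen; otherwise exchange the groups and estimate $\theta_2-\theta_1$. Estimate $\theta_1$ by the smallest response in group 1, and $\theta_2$ by the largest response in group 2 minus $\log2$. The error for $\theta_1-\theta_2$ is $\min(U_1,W)+V_2$. Since $V_2\le U_1+V_1$, this error lies in $[0,\Sigma/2]$, where

$$\Sigma=2U_1+V_1+2U_2+V_2+W.$$

For $y\ge0$ we have

$$P(\epsilon>y)=(2e^{-y}-1)_+\le e^{-2y},\qquad P(\log2-\epsilon>y)=(2-e^y)_+\le e^{-y}.$$

Using $(1-a-b)_+\le(1-a)(1-b)$ for $a,b\in[0,1]$, we obtain

$$P(2U_x>y,\ V_x>y')\le e^{-2n(y+y')},\qquad P(W>y)\le e^{-2ny}.$$

The pairs $(U_1,V_1)$, $(U_2,V_2)$ and the variable $W$ are independent. Integrating the tail bounds gives $Ee^{2n\tau\Sigma}\le(1-\tau)^{-5}$ for $0<\tau<1$, and therefore

$$P(\Sigma/2>\ell)\le(1-\tau)^{-5}e^{-4\tau N\ell/5}.$$

Thus (2.10) holds with $\ell=(\frac54+o(1))t_N$, while every fixed design needs at least $(\frac43+o(1))t_N$.

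### 4.3. Errors with an unbounded density

Let $0<\alpha<1$ and $q(z)=|z|^{\alpha-1}e^{-|z|}/(2\Gamma(\alpha))$. Consider the slope in the model $Y=\theta_1+\theta_2x+\epsilon$ on $[-1,1]$. Proposition 2.1 and Theorem 2.2 still apply. Since $\kappa_1$ is concave and symmetric about $\frac12$,

$$\Phi(\xi)=\kappa_1(\tfrac12)\inf_{a\in\mathbb R}U_\xi(a),\qquad U_\xi(a)=\int|x-a|^\alpha\,d\xi(x).$$

Maximizing this expression leads to a classical equilibrium problem [see Pólya and Szegő (1931) and Björck (1956)]. We include the short argument.

**Proposition 4.1.** *For every $\alpha\in(0,1)$, the only locally $c$-optimal design in this model is the distribution $\xi^*$ with density proportional to $(1-x^2)^{-(1+\alpha)/2}$. In particular, no finitely supported design is optimal.*

*Proof.* The function $U_{\xi^*}$ is absolutely continuous on $[-1,1]$. For almost every $a$ in this interval its derivative is a constant multiple of

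$$\int_{-1}^1\operatorname{sign}(x-a)\,|x-a|^{\alpha-1}(1-x^2)^{-(1+\alpha)/2}\,dx.$$

The substitution $x=(y+a)/(1+ay)$ turns this into

$$(1-a^2)^{(\alpha-1)/2}\int_{-1}^1\operatorname{sign}(y)\,|y|^{\alpha-1}(1-y^2)^{-(1+\alpha)/2}\,dy=0.$$

So $U_{\xi^*}$ equals a constant $A$ on $[-1,1]$, and it is larger outside. For any design $\xi$,

$$\inf_aU_\xi(a)\le\int U_\xi\,d\xi^*=\int U_{\xi^*}\,d\xi=A,$$

which proves that $\xi^*$ is optimal.

If $\xi$ is also optimal, then $\int U_\xi\,d\xi\ge A$. For the signed measure $\zeta=\xi-\xi^*$ this gives

$$\iint|x-a|^\alpha\,d\zeta(x)\,d\zeta(a)=\int U_\xi\,d\xi-A\ge0.$$

On the other hand, $|x|^\alpha=K_\alpha\int(1-\cos\omega x)|\omega|^{-1-\alpha}\,d\omega$ with $K_\alpha>0$. Since $\zeta$ has total mass zero, the double integral equals $-K_\alpha\int|\hat\zeta(\omega)|^2|\omega|^{-1-\alpha}\,d\omega$, where $\hat\zeta$ is the Fourier transform. Hence $\zeta=0$. □

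## References

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

Björck, G. (1956). Distributions of positive mass, which maximize a certain generalized energy integral. *Ark. Mat.* **3** 255–269.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* **23** 493–507.

Chernoff, H. (1953). Locally optimal designs for estimating parameters. *Ann. Math. Statist.* **24** 586–602.

Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. *Econometrica* **72** 1445–1480.

Dette, H. (1993). Elfving's theorem for $D$-optimality. *Ann. Statist.* **21** 753–766.

Dette, H., Heiligers, B. and Studden, W. J. (1995). Minimax designs in linear regression models. *Ann. Statist.* **23** 30–40.

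Dette, H. and Holland-Letz, T. (2009). A geometric characterization of $c$-optimal designs for heteroscedastic regression. *Ann. Statist.* **37** 4088–4103.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* **23** 255–262.

Ermakov, M. (2012). The sharp lower bound of asymptotic efficiency of estimators in the zone of moderate deviation probabilities. arXiv:1206.1465.

Firey, W. J. (1962). $p$-means of convex bodies. *Math. Scand.* **10** 17–24.

Hayashi, M. (2002a). Two non-regular extensions of the large deviation bound. arXiv:math/0212076.

Hayashi, M. (2002b). Limiting behavior of relative Rényi entropy in a non-regular location shift family. arXiv:math/0212077.

Hayashi, M. (2009). Discrimination of two channels by adaptive methods and its application to quantum system. *IEEE Trans. Inform. Theory* **55** 3807–3820.

Holland-Letz, T., Dette, H. and Pepelyshev, A. (2011). A geometric characterization of optimal designs for regression models with correlated observations. *J. R. Stat. Soc. Ser. B* **73** 239–252.

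Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* **36** 1753–1758.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer, New York.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1** 38–53.

Lin, Y., Martin, R. and Yang, M. (2019). On optimal designs for nonregular models. *Ann. Statist.* **47** 3335–3359.

Nitinawarat, S., Atia, G. K. and Veeravalli, V. V. (2013). Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control* **58** 2451–2464.

Pólya, G. and Szegő, G. (1931). Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *J. Reine Angew. Math.* **165** 4–49.

Sagnol, G. (2011). Computing optimal designs of multiresponse experiments reduces to second-order cone programming. *J. Statist. Plann. Inference* **141** 1684–1708.

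Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* **8** 171–176.

Smith, R. L. (1994). Nonregular regression. *Biometrika* **81** 173–183.
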